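\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{assumption}{Assumption}
\newtheorem{thm}{Theorem}

\begin{document}

\title{A short convergence proof for the regularized Jacobi iteration with separable constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We revisit the regularized Jacobi algorithm, in which several agents minimize a common convex quadratic cost in parallel, each over its own constraint set. Deori, Margellos and Prandini proved that the iterates converge to a minimizer once the regularization coefficient exceeds an explicit threshold. We give a short proof of their theorem that requires no auxiliary lemma, fixed-point theorem or summability argument. It rests on one inequality, tested at a point of least cost in the closure of the trajectory. The same choice of point also handles the best possible threshold, which we evaluate for an electric vehicle charging problem.
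\end{abstract}

\section{Introduction}
\IEEEPARstart{M}{any} coordination tasks, such as scheduling the charging of a fleet of electric vehicles, involve agents that share a cost but keep their constraints private. The regularized Jacobi algorithm is suited to this structure. In each round all agents respond simultaneously to the latest decisions of the others, and each pays a quadratic penalty for revising its own decision.

Simultaneous responses may overshoot, so the penalty has to be large enough. Moreover, the cost often has many minimizers, and convergence of the cost values then leaves open whether the decisions settle. For convex quadratic costs, Deori, Margellos and Prandini \cite[Theorem~1]{DMP} gave an explicit penalty level above which the decisions do converge to a minimizer. This paper simplifies the proof of that result.

\subsection{Related work}
Two lines of work are relevant. The first studies the Jacobi iteration itself, whose regularized form is an instance of Cohen's auxiliary problem principle \cite{Cohen}. The proof in \cite{DMP} identifies the minimizers with the fixed points of the update by way of a second mapping. It then writes the update as a weighted projection, shows that it is firmly non-expansive in another weighted norm, and applies Opial's theorem \cite{Opial}. We borrow this last norm. Banjac, Margellos and Goulart \cite{BMG} later obtained convergence of the iterates for more general costs satisfying an additional regularity condition.

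The second line concerns the proximal point algorithm \cite{Martinet,Rockafellar}. Block methods are known to admit interpretations as proximal steps in a modified metric; see \cite{BK} for a regularized Jacobi-type method of multipliers and \cite{LST} for the symmetric Gauss--Seidel method. The inequality we use is the standard one for such steps \cite{Guler}. It is usually tested at a global minimizer and summed over the iterations, after which one argues with cluster points; see, e.g., \cite[Section~9.2]{CV}. The idea of testing instead at points that cost no more than any iterate appears in \cite{BGIS}. Closest to our argument is that of B\"ohm and Daniilidis \cite{BD}, who first prove that the cost decreases and then test at later iterates. This makes the trajectory self-contracted, and they deduce its convergence from \cite{DDDL}.

\subsection{Contributions and organization of the paper}
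The paper offers the following.
\begin{enumerate}
\item We prove \cite[Theorem~1]{DMP} in full, using only elementary calculus and the fact that a continuous function attains its minimum on a compact set. The simplification is to choose the test point by minimizing the cost over the \emph{closure of the trajectory}. Nothing then needs to be known in advance about the cost values, the step lengths or the cluster points. We are not aware of an earlier use of this choice.
\item As a complement, we give short proofs that cover the two other convergence theorems of \cite{DMP} under weaker conditions on the penalty. These conditions are instances of classical step-size rules, and we do not claim them as new.
\end{enumerate}

Section~\ref{sec:form} fixes the setting. Section~\ref{sec:main} contains the theorem, its complete proof and a comparison with the known arguments. Section~\ref{sec:ext} states the complements, which are proved in the Appendix. Section~\ref{sec:ev} treats the charging problem, and Section~\ref{sec:end} concludes.

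\section{Decentralized problem formulation}\label{sec:form}
\subsection{Problem statement}
There are $m$ agents, and agent $i$ selects a vector $x^i$ from a set $X^i\subseteq\mathbb{R}^{n_i}$. Write $x=(x^1,\ldots,x^m)$ and $X=X^1\times\cdots\times X^m$, and let $x^{-i}$ collect all blocks of $x$ other than $x^i$. The agents wish to solve
\[
\mathcal{P}:\quad \min_{x\in X} f(x).
\]

\begin{assumption}\label{ass:quad}
Every $X^i$ is non-empty, compact and convex, and $f(x)=x^\top Qx+q^\top x$ with $Q=Q^\top\succeq0$.
\end{assumption}

The matrix $Q$ may be singular, so $\mathcal{P}$ may have many minimizers.

\subsection{Regularized Jacobi algorithm}
Fix $c>0$ and $x_0\in X$. For $k=0,1,\ldots$, the agents $i=1,\ldots,m$ compute in parallel
\begin{equation}\label{eq:alg}
x^i_{k+1}=\arg\min_{z^i\in X^i}\big\{f(z^i,x_k^{-i})+c\|z^i-x^i_k\|^2\big\}.
\end{equation}
This is Algorithm~1 of \cite{DMP}. Each local cost is continuous and strictly convex on a compact convex set, so the update is well defined.

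\section{Main convergence result}\label{sec:main}
Split $Q=Q_d+Q_z$, where $Q_d$ retains the $m$ diagonal blocks of $Q$. For a symmetric matrix $A$, let $\lambda^{\max}_A$ be its largest eigenvalue, and for $A\succ0$ let $\|v\|_A=(v^\top Av)^{1/2}$. The trace of $Q_z$ vanishes, so $\lambda^{\max}_{Q_z}\ge0$.

\begin{thm}[{\cite[Theorem~1]{DMP}}]\label{thm:main}
Let Assumption~\ref{ass:quad} hold and let $c>\lambda^{\max}_{Q_z}$. For every $x_0\in X$, the sequence $\{x_k\}_{k\ge0}$ defined by \eqref{eq:alg} converges, and its limit is a minimizer of $\mathcal{P}$.
\end{thm}

\subsection{Proof of Theorem~\ref{thm:main}}\label{sec:proof}
Set $W=cI-Q_z$, which is positive definite by hypothesis. The gradient at $x^i_{k+1}$ of the local cost in \eqref{eq:alg} is the $i$-th block of
\begin{align}
g_k&=2Q_dx_{k+1}+2Q_zx_k+q+2c(x_{k+1}-x_k)\nonumber\\
&=\nabla f(x_{k+1})-2W(x_k-x_{k+1}).\label{eq:g}
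\end{align}
At a minimizer, the derivative in any feasible direction is non-negative. Adding these conditions over the agents gives
\begin{equation}\label{eq:opt}
g_k^\top(x_{k+1}-y)\le0\quad\text{for all }y\in X.
\end{equation}
Hence, for all $y\in X$ and $k\ge0$,
\begin{align}
f(x_{k+1})-f(y)&\le\nabla f(x_{k+1})^\top(x_{k+1}-y)\nonumber\\
&\le2(x_k-x_{k+1})^\top W(x_{k+1}-y)\nonumber\\
&\le\|x_k-y\|_W^2-\|x_{k+1}-y\|_W^2.\label{eq:key}
\end{align}
The first step is convexity of $f$, the second is \eqref{eq:g}--\eqref{eq:opt}, and the third adds $\|x_k-x_{k+1}\|_W^2$.

Let $\bar x$ minimize $f$ over the closure of $\{x_0,x_1,\ldots\}$, a compact subset of $X$. For $y=\bar x$ the left-hand side of \eqref{eq:key} is non-negative, so the distances $\|x_k-\bar x\|_W$ are non-increasing. Their infimum is zero, because $\bar x$ lies in that closure. Thus $x_k\to\bar x$.

Finally, letting $k\to\infty$ in \eqref{eq:key} gives $f(\bar x)-f(y)\le0$ for every $y\in X$. \hfill$\square$

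\subsection{Connection with proximal algorithms}
Relations \eqref{eq:g}--\eqref{eq:opt} say that $x_{k+1}$ minimizes $f(z)+\|z-x_k\|_W^2$ over $z\in X$. Theorem~\ref{thm:main} could therefore be deduced from the convergence theorem for the proximal point algorithm, but that would only move the work into the cited result. The appropriate comparison is with the proofs of that result, starting from \eqref{eq:key}.

The usual proof has four further steps:
\begin{enumerate}
\item test at a global minimizer, to see that the distance from it does not increase;
\item sum over $k$, to see that the optimality gap or the step length tends to zero;
\item extract a convergent subsequence and show that its limit is optimal;
\item apply the first step to this limit, to obtain convergence of the whole sequence.
\end{enumerate}
The same pattern lies inside the fixed-point theorem invoked in \cite{DMP}. The route of \cite{BD} instead establishes descent, derives self-contractedness, appeals to the convergence of bounded self-contracted sequences, and must then identify the limit.

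Both routes first prove a property of the trajectory, namely asymptotic optimality or descent, in order to obtain a useful test point. Section~\ref{sec:proof} has no such stage. The test point has to cost no more than any iterate, and the iterates have to come arbitrarily close to it. Both requirements hold for $\bar x$ by definition.

\section{Extension to smaller coefficients and to differentiable convex costs}\label{sec:ext}
The results of this section are not needed for Theorem~\ref{thm:main}. The first shows that the same test point works up to the best possible threshold, even though $W$ may then be indefinite.

\begin{thm}\label{thm:sharp}
Let Assumption~\ref{ass:quad} hold and let $c>0$. The conclusion of Theorem~\ref{thm:main} holds whenever
\begin{equation}\label{eq:sharp}
c>\tfrac12\lambda^{\max}_{Q_z-Q_d}.
\end{equation}
Conversely, for any $Q=Q^\top\succeq0$ and $c>0$ violating \eqref{eq:sharp}, there are $q$, sets $X^i$ as in Assumption~\ref{ass:quad}, and $x_0\in X$ for which the iterates do not converge.
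\end{thm}

Condition \eqref{eq:sharp} is the classical step-size limit for the projected gradient method \cite{BC}, expressed in the metric $cI+Q_d$. It is also the regularity condition for matrix splittings used in \cite{LT}. Since $Q_d\succeq0$, it holds whenever $c>\frac12\lambda^{\max}_{Q_z}$. Theorem~\ref{thm:sharp} therefore contains \cite[Theorem~3]{DMP}, which assumes $c>\frac{2m-2}{2m-1}\lambda^{\max}_{Q_z}$ and asserts only that the iterates approach the set of minimizers (for $m=1$, note that $Q_z=0$).

For non-quadratic costs the identity \eqref{eq:g} is unavailable. A standard descent argument in the manner of \cite{Cohen} gives the following.

\begin{thm}\label{thm:smooth}
Let the sets $X^i$ be as in Assumption~\ref{ass:quad}. Let $f$ be convex and continuously differentiable, with $\nabla f$ Lipschitz on $X$ with constant $L$. If $c>L/4$, or if $m=1$ and $c>0$, then the distance from $x_k$ to the set of minimizers of $\mathcal{P}$ tends to zero.
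\end{thm}

This contains \cite[Theorem~2]{DMP}, whose threshold $\frac{m-1}{2m-1}\sqrt m\,L$ is at least $\sqrt2L/3\ge L/4$ for $m\ge2$.

\section{Optimal charging of electric vehicles}\label{sec:ev}
In the first charging example of \cite[Section~V]{DMP}, one has $m=100$ and $Q=0.0015\,(\mathbf{1}_{m\times m}\otimes I)$, where $\mathbf{1}_{m\times m}$ is the all-ones matrix. Thus $Q_d=0.0015\,I$. Theorem~\ref{thm:main} applies for $c>0.1485$, and Theorem~\ref{thm:sharp} for $c>0.0735$.

The simulations in \cite[Table~II]{DMP} show no convergence at $c=0.05$. They show convergence at $c=0.075$ and $c=0.1$, two values outside the guarantees of that paper. Both values are covered by Theorem~\ref{thm:sharp}.

\section{Concluding remarks}\label{sec:end}
For convex quadratic costs, convergence of the regularized Jacobi iteration follows from two uses of \eqref{eq:key}. Testing at the best point in the closure of the trajectory gives convergence, and passing to the limit gives optimality. These two steps use only continuity of $f$ and compactness, so they apply to any sequence in a compact metric space that satisfies an inequality of the same form.

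\appendix
Throughout the Appendix, $d_k=x_{k+1}-x_k$.

\subsubsection*{Proof of Theorem~\ref{thm:sharp}}
Let $W=cI-Q_z$ and $H=W+Q=cI+Q_d\succ0$. Condition \eqref{eq:sharp} means that $H+W\succ0$. Relations \eqref{eq:g}--\eqref{eq:opt} hold for every $c>0$, and \eqref{eq:g} can be written as $g_k=\nabla f(x_k)+2Hd_k$. Expand $f(x_{k+1})$ exactly about $x_k$, and bound $f(y)$ from below by the tangent at $x_k$. For $y\in X$ this gives
\begin{align}
&f(x_{k+1})-f(y)\nonumber\\
&\quad\le\nabla f(x_k)^\top(x_{k+1}-y)+d_k^\top Qd_k\nonumber\\
&\quad\le-2d_k^\top H(x_{k+1}-y)+d_k^\top Qd_k\nonumber\\
&\quad=\|x_k-y\|_H^2-\|x_{k+1}-y\|_H^2-d_k^\top Wd_k.\label{eq:a1}
\end{align}
The case $y=x_k$ reads
\begin{equation}\label{eq:a2}
f(x_{k+1})-f(x_k)\le-d_k^\top(H+W)d_k.
\end{equation}
Choose $\kappa>0$ so large that $\kappa(H+W)+W\succeq0$, and put
\[
V_y(x)=\|x-y\|_H^2+\kappa\big(f(x)-f(y)\big).
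\]
Adding $\kappa$ times \eqref{eq:a2} to \eqref{eq:a1} yields
\begin{equation}\label{eq:a3}
f(x_{k+1})-f(y)\le V_y(x_k)-V_y(x_{k+1}).
\end{equation}
Let $\bar x$ again minimize $f$ over the closure of the trajectory. The numbers $V_{\bar x}(x_k)$ are at least $\|x_k-\bar x\|_H^2$, and by \eqref{eq:a3} they are non-increasing. Their infimum is zero, since $V_{\bar x}$ is continuous and vanishes at the closure point $\bar x$. Hence $x_k\to\bar x$, and letting $k\to\infty$ in \eqref{eq:a3} shows that $\bar x$ is optimal.

For the converse, suppose that $H+W=2H-Q$ is not positive definite. Then $H^{-1/2}QH^{-1/2}$ has an eigenvalue $\mu\ge2$, so $Qv=\mu Hv$ for some $v\ne0$. Take $q=0$, $X^i=\{tv^i:|t|\le1\}$ and $x_0=v$. At $k=0$, the gradient of the $i$-th local cost at the point $-v^i$ is the $i$-th block of $2Qv-4Hv$. As $H$ is block diagonal, this block equals $2(\mu-2)H_{i,i}v^i$. Its inner product with every feasible direction $(1+t)v^i$, $|t|\le1$, is non-negative. The local costs are convex, so $x_1=-v$. By symmetry $x_k=(-1)^kv$ for all $k$, which does not converge. \hfill$\square$

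\subsubsection*{Proof of Theorem~\ref{thm:smooth}}
Let $G_k$ be the vector whose $i$-th block is the gradient of $f(\cdot,x_k^{-i})$ at $x^i_{k+1}$. Then \eqref{eq:opt} holds with $g_k=G_k+2cd_k$. Each $f(\cdot,x_k^{-i})$ is convex and so has a monotone gradient. Together with \eqref{eq:opt} at $y=x_k$, this gives
\[
\nabla f(x_k)^\top d_k\le G_k^\top d_k\le-2c\|d_k\|^2.
\]
Integrating $\nabla f$ along the segment from $x_k$ to $x_{k+1}$ and using the Lipschitz bound, we obtain
\[
f(x_{k+1})\le f(x_k)-(2c-L/2)\|d_k\|^2.
\]
When $m=1$, \eqref{eq:alg} gives directly $f(x_{k+1})\le f(x_k)-c\|d_k\|^2$. As $f$ is bounded below on $X$, either hypothesis implies $d_k\to0$.

Each block of $\nabla f(x_{k+1})-G_k$ has norm at most $L\|d_k\|$. By convexity and \eqref{eq:opt}, for all $y\in X$,
\begin{align*}
f(x_{k+1})-f(y)&\le\big(\nabla f(x_{k+1})-g_k\big)^\top(x_{k+1}-y)\\
&\le(\sqrt m\,L+2c)\,\|d_k\|\operatorname{diam}X\to0.
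\end{align*}
Every cluster point of $\{x_k\}_{k\ge0}$ is therefore a minimizer, and the claim follows from compactness of $X$. \hfill$\square$

\end{document}
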